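\documentclass[a4paper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Km}{\mathbf{K}}
\newcommand{\Lm}{\boldsymbol{\Lambda}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\hv}{\mathbf{h}}
\newcommand{\Gv}{\mathbf{G}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}
\newcommand{\tv}{{\boldsymbol{\theta}}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\MMSE}{\mathrm{MMSE}}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}

\title{Average MSE Limits for Single-Tone Frequency Estimation from One-Bit Quantized and Oversampled Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
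\maketitle

\begin{abstract}
One-bit data are often processed by estimators that ignore the quantization, with oversampling used to make up for the lost resolution. It is hard to tell how far this is from optimal, because oversampling correlates the noise and makes the likelihood intractable. We answer this question for the frequency of one complex tone in ideally low-pass filtered Gaussian noise. The mean-squared error (MSE) is averaged uniformly over the phase and over a fixed frequency interval that avoids zero and the band edge. Consider a long record of $M$ Nyquist intervals, an oversampling factor $1\le U\le\sqrt M$, and a per-sample signal-to-noise ratio (SNR) $\rho\ge1$. The misspecified maximum-likelihood estimator has MSE of order $M^{-3}(\rho^{-1}+U^{-2})$. With known SNR, the minimum MSE has order $M^{-3}(\rho^{-1}+U^{-1}\rho^{-1/2})$ for $\rho\le cU^2\ln M$, and rises to order $M^{-3}U^{-2}$ for $\rho\ge CU^2\ln M$. Hence, at the worst SNR, ignoring the quantization costs a factor of order $\sqrt{\ln M}$. For fixed $U$ and generic interval endpoints, we locate this upper SNR threshold exactly and find the exact asymptotic minimum MSE above it, for $\rho$ proportional to $\ln M$. A correlator with a data-independent penalty attains that value. The converse uses a new upper bound on the Fisher information of the signs of a correlated Gaussian vector, which involves no orthant probabilities.
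\end{abstract}

\section{Introduction}
A one-bit converter is cheap and can run at a high rate. A common receiver design therefore samples the sign of the signal faster than the Nyquist rate and passes the result to a conventional estimator. Its error has two sources: the quantizer discards information, and the estimator assumes the wrong model.

Rosenthal and Tabrikian \cite{RT} studied this receiver through the misspecified Cram\'er-Rao bound (MCRB) and the bias of the misspecified maximum-likelihood (ML) estimator. Their numerical results for frequency and direction-of-arrival (DOA) estimation show a large bias at particular parameter values when the SNR is high, and a marked gain from oversampling. They also show that the misspecified estimator can fall below the Cram\'er-Rao bound (CRB) of the true model, because it is biased. Thus neither bound tells how much a better estimator could gain.

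For independent noise samples, the one-bit CRB is explicit \cite{HH,SSC}. For a tone it deteriorates at special frequencies, and at high SNR its phase-averaged form decreases only as the inverse square root of the SNR \cite{HH,SDF}. With oversampling, the likelihood is a high-dimensional orthant probability. The usual substitute is a moment-based lower bound on the Fisher information \cite{SMN,Stein,SLL,SDF}. Its inverse lies above the CRB, so it cannot rule out a better estimator.

Two other lines of work are relevant. Without noise, the quadrants visited by a tone form a digitized straight line, and Dorst and Smeulders \cite{DS84,DS86} described the sets of lines that share a digitization and the resulting estimation errors. It is also known that noise can help estimation from coarsely quantized data \cite{PWO}.

In this paper, the misspecified ML estimator of a single frequency is compared with the best possible estimator. The criterion is the MSE averaged over frequency and phase, which applies to biased and unbiased estimators alike. The contributions are as follows.
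\begin{itemize}
\item An upper bound on the Fisher information about the mean of a Gaussian vector from its signs, for any known nonsingular covariance (Theorem~\ref{th:fim}).
\item Matching upper and lower bounds on the average MSE for long records, $\rho\ge1$ and $U\le\sqrt M$ (Theorem~\ref{th:law}). They cover the misspecified ML estimator at all these SNRs, and the best estimator with known SNR outside a window of bounded width in decibels. They determine the order of the worst-case price of misspecification.
\item For fixed $U$, a sharp \emph{upper} SNR threshold above which the minimum MSE grows by an unbounded factor, together with its exact asymptotic value at logarithmic SNRs above the threshold (Theorem~\ref{th:thr}).
\end{itemize}

Vectors and matrices are written in boldface. Subscripts $R$ and $I$ denote real and imaginary parts, and $(x)_+=\max(x,0)$. The distance from $\xi$ to $2\pi\mathbb Z$ is $|\xi|_{2\pi}$, and fractions $p/q$ are in lowest terms with $q\ge1$. The letters $c,C$ denote positive constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$. Expectation over the noise at a fixed parameter is $\E_\tv$, and averaging over the phase is $\E_\phi$.

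Section~\ref{sec:model} gives the model and the estimators. Section~\ref{sec:fim} presents the information bound, and Section~\ref{sec:mse} the MSE results. Section~\ref{sec:app} applies them to DOA estimation and to the choice of the sampling rate. Section~\ref{sec:con} concludes, and the appendices contain the proofs.

\section{Data Model and Estimators}\label{sec:model}
A tone of frequency $f$ in white noise passes through an ideal low-pass filter with cutoff $B$. It is sampled $N$ times at rate $2BU$, where $U\ge1$. Let $M=N/U$, $\nu=f/B$, $\omega=\pi\nu/U$ and $t_n=n-(N+1)/2$. The samples and their quantized versions are
\begin{equation}
x_n=\sqrt{2\rho}\,e^{j\vartheta_n}+v_n,\qquad \vartheta_n=\omega t_n+\phi,\qquad z_n=\sign(x_{n,R})+j\sign(x_{n,I}).
\end{equation}
The real and imaginary noise vectors are independent and distributed as $\mathcal N(\mathbf 0,\R)$. With $\ev_\xi=[e^{j\xi t_n}]_{n=1}^N$,
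\begin{equation}\label{eq:R}
\R=\frac U{2\pi}\int_{-\pi/U}^{\pi/U}\ev_\xi\ev_\xi^H\,d\xi,\qquad R_{nm}=\operatorname{sinc}\Big(\frac{n-m}U\Big),\qquad \mathbf 0\prec\R\preceq U\mathbf I_N,
\end{equation}
where $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. Up to normalization, this is the oversampled model of \cite{RT}.

Write $\tv=(\omega,\phi)$. The phase is uniform on $[0,2\pi)$. Independently, $\nu$ is uniform on a fixed closed interval $\I$ of length $|\I|>0$. The MSE of an estimator of $\nu$ is averaged over $\nu$, $\phi$ and the noise. Its minimum over all functions of $\zv$, which may depend on $\rho$, is denoted by $\MMSE$. Throughout, $\rho\ge1$, $M$ exceeds a sufficiently large constant, and one of two settings applies:
\begin{itemize}
\item[(S1)] $\I\subset(0,1)$ and $1\le U\le\sqrt M$. Constants depend only on $\I$.
\item[(S2)] $\I\subset(-1,1)$ and $U$ is fixed. Constants depend only on $\I$ and $U$.
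\end{itemize}

The misspecified ML estimator is the conventional correlator,
\begin{equation}
\hat\omega=\arg\max_{|\xi|\le\pi/U}|\ev_\xi^H\zv|,\qquad \hat\nu=U\hat\omega/\pi .
\end{equation}
It does not use $\rho$. We also consider a \emph{corrected correlator}, which does. Let
\begin{equation}\label{eq:Gamma}
\Gamma(x)=|x|+\int_{|x|}^\infty\operatorname{erfc}(\sqrt\rho\,y)\,dy,\qquad\text{so that}\quad \Gamma'(x)=\erf(\sqrt\rho\,x).
\end{equation}
With $\vartheta'_n=\omega't_n+\phi'$, define $\tilde\nu=U\tilde\omega/\pi$ by
\begin{equation}\label{eq:corr}
(\tilde\omega,\tilde\phi)=\arg\max_{|\omega'-\hat\omega|\le L/N,\ \phi'}\Big\{\Re\big(e^{-j\phi'}\ev_{\omega'}^H\zv\big)-\sum_{n}\big[\Gamma(\cos\vartheta_n')+\Gamma(\sin\vartheta_n')\big]\Big\}.
\end{equation}
The constant $L$ is fixed in Lemma~\ref{lem:loc}, and ties are broken arbitrarily. The criterion is a matching loss in the sense of \cite{AHW}. It uses the same correlator outputs as $\hat\omega$, and its penalty can be tabulated offline.

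\section{Fisher Information Bound}\label{sec:fim}
The first result is not restricted to tones.

\begin{theorem}\label{th:fim}
Let $\xv\sim\mathcal N(\mathbf s(\tv),\R)$ be real, where $\mathbf s$ is differentiable with Jacobian $\mathbf H$, and $\R\succ\mathbf 0$ is any known covariance with unit diagonal. Let $\Lm=\Diag(\lambda_1,\dots,\lambda_N)$ with $\lambda_n=\sinh^2(x_n/2)$. The Fisher information matrix of $\sign(\xv)$ satisfies
\begin{equation}\label{eq:fim}
\mathbf J(\tv)\preceq\mathbf H^T\,\E_\tv\big[(\R+\Lm)^{-1}\big]\,\mathbf H .
\end{equation}
If $\R$ is given by \eqref{eq:R} and $|\xi|\le(1-\eta)\pi/U$ with $0<\eta\le1$, then for every $\xv$,
\begin{equation}\label{eq:tone}
\ev_\xi^H(\R+\Lm)^{-1}\ev_\xi\le\sum_{n=1}^N\frac1{\eta/2+\sinh^2(x_n/2)} .
\end{equation}
\end{theorem}
\begin{proof}See Appendix A.\end{proof}

Other noise variances are handled by rescaling, and complex data by stacking real and imaginary parts. The bound treats the quantizer as an added noise of variance $\sinh^2(x_n/2)$, which is small only near the threshold. By \eqref{eq:tone}, the information about an in-band tone is controlled by the number of samples near the threshold, however large $U$ is.

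\section{MSE Performance}\label{sec:mse}
\subsection{The Price of Ignoring the Quantization}
Define
\begin{equation}
\varepsilon=\frac1\rho+\frac1{U\sqrt\rho}.
\end{equation}

\begin{theorem}\label{th:law}
In either setting (S1) or (S2), there are constants $c_*,C_*>0$ such that the following hold for all sufficiently large $M$ and all $\rho\ge1$.
\begin{itemize}
\item[(a)] The misspecified ML estimator satisfies
\begin{equation}
\MSE(\hat\nu)\asymp\frac1{M^3}\Big(\frac1\rho+\frac1{U^2}\Big).
\end{equation}
\item[(b)] Always $\MMSE\ge c\,\varepsilon M^{-3}$. Moreover,
\begin{equation}
\MMSE\asymp\frac1{M^3}\times
\begin{cases}\dfrac1\rho+\dfrac1{U\sqrt\rho},&\rho\le c_*U^2\ln M,\\[3mm]
\dfrac1{U^2},&\rho\ge C_*U^2\ln M.\end{cases}
\end{equation}
The first order is attained by $\tilde\nu$ and the second by $\hat\nu$.
\item[(c)] $\displaystyle\sup_{\rho\ge1}\MSE(\hat\nu)/\MMSE\asymp\sqrt{\ln M}$.
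\end{itemize}
\end{theorem}
\begin{proof}See Appendix D, which builds on Appendices B and C.\end{proof}

The term $U^{-2}$ comes from \emph{resonances}, the frequencies at which $2\omega/\pi=p/q$. There the sampled phases form a grid of spacing $\pi/(2q)$ modulo $\pi/2$. The grid can drift slightly without crossing an axis, and then the noiseless data do not change. Noise reveals the drift only if it flips some signs during the record. The corrected correlator exploits these rare flips, whereas the conventional one gives them almost no weight.

\subsection{The Upper SNR Threshold}
When the SNR is too high, the flips disappear and no estimator can see the drift. For fixed $U$ this transition can be determined exactly. Let $\mathcal A=(2/U)\I$ be the range of $2\omega/\pi$. Let $q_*$ be the smallest denominator of a fraction in $\mathcal A$, and put
\begin{equation}
\gamma_*=\frac1{\sin^2(\pi/(4q_*))},\qquad \delta_\gamma=\arcsin\min(1,\gamma^{-1/2}).
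\end{equation}

\begin{theorem}\label{th:thr}
Assume (S2), and that the endpoints of $\mathcal A$ are irrational. Fix $0<\gamma<\infty$, on which constants may now depend.
\begin{itemize}
\item[(a)] If $\gamma<\gamma_*$, then $\MMSE\asymp\MSE(\tilde\nu)\asymp M^{-3}\rho^{-1/2}$ for large $N$, uniformly in $1\le\rho\le\gamma\ln N$.
\item[(b)] If $N\to\infty$ and $\rho/\ln N\to\gamma$, then $M^3\,\MMSE$ and $M^3\,\MSE(\tilde\nu)$ both converge to
\begin{equation}\label{eq:K}
K(\gamma)=\frac1{48|\I|}\sum_{p/q\in\mathcal A}\frac1{q^3}\Big(1-\frac{4q\,\delta_\gamma}\pi\Big)_+^4 .
\end{equation}
This is a finite sum, and it is positive if and only if $\gamma>\gamma_*$.
\end{itemize}
\end{theorem}
\begin{proof}See Appendix E.\end{proof}

Thus, for any fixed $0<\eta<1$, raising the SNR from $(1-\eta)\gamma_*\ln N$ to $(1+\eta)\gamma_*\ln N$ multiplies the minimum MSE by a factor of order $\sqrt{\ln N}$. As $\gamma$ grows further, the resonances enter \eqref{eq:K} in order of their denominators.

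\section{Applications}\label{sec:app}
\subsection{DOA Estimation}
One snapshot from a half-wavelength uniform linear array with $N$ sensors is the case $U=1$, with $\nu$ the sine of the DOA. The resonances with $q=1$ are the directions $0^\circ$ and $\pm30^\circ$, which are singled out numerically in \cite{RT}. If the sector contains one of them, then $\gamma_*=2$, and the threshold is at the per-sensor SNR
\begin{equation}
\rho=2\ln N .
\end{equation}
At a fixed fraction of this SNR, the minimum MSE has order $N^{-3}(\ln N)^{-1/2}$. The conventional beamformer has MSE of order $N^{-3}$ for every $\rho\ge1$.

\subsection{Choice of the Oversampling Factor}
The CRB for unquantized Nyquist samples is asymptotically $6/(\pi^2\rho M^3)$ \cite{RB}. In setting (S1), Theorem~\ref{th:law} shows that one-bit data reach this order if and only if $U$ is at least of order $\sqrt\rho$. When they do, the conventional correlator already reaches it. Its MSE falls as $U^{-2}$ until $U\asymp\sqrt\rho$. Beyond that point, further oversampling and better estimators gain at most a constant factor.

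Oversampling also raises the upper threshold. If $\I=[\nu_1,\nu_2]\subset(0,1)$ and $U$ is large, then $q_*=\lceil U/(2\nu_2)\rceil$, so $\gamma_*\sim(2U/(\pi\nu_2))^2$.

\section{Conclusion}\label{sec:con}
We separated the loss due to one-bit quantization from the loss due to ignoring it, for the average MSE of a single frequency in settings (S1) and (S2). Ignoring it costs a bounded factor for $1\le\rho\le U^2$ and for $\rho\ge C_*U^2\ln M$. In between, the cost peaks at order $\sqrt{\ln M}$. For fixed $U$, the minimum MSE has a sharp upper SNR threshold.

The lower bounds remain valid when the SNR is unknown, but the corrected correlator needs it. We have not treated adaptation to an unknown SNR, the sharp constants in Theorem~\ref{th:law}, or several tones. Theorem~\ref{th:fim} applies to general signal models and may provide converses for them.

\section*{Appendix A\\Proof of Theorem \ref{th:fim}}
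Let $\Km=(\R+\Lm)^{-1}$. Let $J(\hv)$ be the Fisher information of $\zv=\sign(\xv)$ for a shift of the mean along a real vector $\hv$. It suffices to show that $J(\hv)\le\E_\tv[\hv^T\Km\hv]$.

For a smooth vector field $\Gv$ that grows at most exponentially, together with its derivatives, set
\[
\mathcal D\Gv=\Gv^T\R^{-1}(\xv-\mathbf s)-\operatorname{div}\Gv .
\]
Gaussian integration by parts gives the standard identity \cite[Prop.~1.3.1]{Nualart}
\begin{equation}\label{eq:ibp}
\E_\tv(\mathcal D\Gv)^2=\E_\tv\big[\Gv^T\R^{-1}\Gv+\tr\big((\nabla\Gv)^2\big)\big].
\end{equation}
If $f$ is the density of $\xv$, then $f\,\mathcal D\mathbf F=-\operatorname{div}(f\mathbf F)$. Suppose that $F_n$ vanishes on $\{x_n=0\}$ for every $n$. The divergence theorem on each orthant then gives $\E_\tv[\mathcal D\mathbf F\mid\zv]=0$.

Choose $\yv=\Km\hv$ and $\Gv=\R\yv$. The field $\hv-\Gv=\Lm\yv$ has this vanishing property. Hence the score of $\zv$, which is $\E_\tv[\mathcal D\hv\mid\zv]$, equals $\E_\tv[\mathcal D\Gv\mid\zv]$. Therefore $J(\hv)\le\E_\tv(\mathcal D\Gv)^2$.

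Let $\lambda_n'=d\lambda_n/dx_n$ and $a_n=\lambda_n'y_n$. Then $\nabla\Gv=-(\mathbf I_N-\Lm\Km)\Diag(\mathbf a)$. The matrix $\mathbf P=\mathbf I_N-\Lm^{1/2}\Km\Lm^{1/2}$ satisfies $\mathbf 0\preceq\mathbf P\preceq\mathbf I_N$, and
\[
\tr\big((\nabla\Gv)^2\big)=\sum_{n,m}P_{nm}^2a_na_m\le\sum_na_n^2[\mathbf P^2]_{nn}\le\sum_na_n^2P_{nn}.
\]
Since $K_{nn}\ge1/(1+\lambda_n)$, we have $P_{nn}\le1/(1+\lambda_n)$. Also $(\lambda_n')^2=\lambda_n(1+\lambda_n)$. The trace is thus at most $\yv^T\Lm\yv$, and the integrand in \eqref{eq:ibp} is at most $\yv^T(\R+\Lm)\yv=\hv^T\Km\hv$. This proves \eqref{eq:fim}.

For \eqref{eq:tone}, let $b=\pi\eta/(2U)$ and $\R_b=\frac U{2\pi}\int_{-b}^b\ev_\tau\ev_\tau^Hd\tau$, whose diagonal entries are $\eta/2$. Put $\Km_b=(\R_b+\Lm)^{-1}$. For $|\tau|\le b$, the unitary matrix $\mathbf T=\Diag(\ev_{\xi-\tau})$ commutes with $\Lm$ and satisfies $\mathbf T\R_b\mathbf T^H\preceq\R$. Hence $\ev_\xi^H\Km\ev_\xi\le\ev_\tau^H\Km_b\ev_\tau$. Averaging over $\tau$ gives
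\[
\ev_\xi^H\Km\ev_\xi\le\frac2\eta\tr(\R_b\Km_b)=\frac2\eta\sum_n\big(1-\lambda_n[\Km_b]_{nn}\big)\le\sum_n\frac1{\eta/2+\lambda_n},
\]
because $[\Km_b]_{nn}\ge1/(\eta/2+\lambda_n)$.\hfill$\square$

\section*{Appendix B\\Statistics of the One-Bit Measurements}
Let $d(\vartheta)$ be the distance from $\vartheta$ to $(\pi/2)\mathbb Z$, and put
\[
\kappa(\vartheta)=e^{-\rho\sin^2d(\vartheta)},\qquad\kappa_n=\kappa(\vartheta_n),\qquad\kappa_*=\max_n\kappa_n .
\]
The sample $z_n$ differs from its noiseless value with probability at most $\kappa_n$. Its mean is $\mu(\vartheta_n)$, where
\[
\mu(\vartheta)=\erf(\sqrt\rho\cos\vartheta)+j\erf(\sqrt\rho\sin\vartheta).
\]
Let $w_n=z_n-\mu(\vartheta_n)$ and $V=\sum_{n,m}R_{nm}^2\sqrt{\kappa_n\kappa_m}$.

\begin{lemma}\label{lem:var}
(a) If $|a_n|\le1$, then $\E_\tv|\sum_na_nw_n|^2\le CV$. Moreover, $V\le CUN\kappa_*$ and $\E_\phi V\le CN^2\varepsilon/M$.

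(b) For fixed $\eta>0$, the event $\max_{|\xi|\le\pi/U}|\ev_\xi^H\mathbf w|>\eta N$ has probability at most $e^{-c_\eta M}$ for large $M$, uniformly in $\tv$ and $\rho$.
\end{lemma}
\begin{proof}
(a) Expand $w_{n,R}$ in orthonormal Hermite polynomials of $v_{n,R}$, with coefficients $f_{nk}$. Then $\sum_kf_{nk}^2\le2\kappa_n$ and
\[
\E_\tv\Big|\sum_na_nw_{n,R}\Big|^2=\sum_{k\ge1}\sum_{n,m}a_na_m^*f_{nk}f_{mk}R_{nm}^k .
\]
For $k\ge2$, use $|R_{nm}|^k\le R_{nm}^2$. For $k=1$, majorize the indicator of the band in \eqref{eq:R} by $2(1-U|\xi|/(2\pi))_+$. This gives $\R\preceq2[R_{nm}^2]_{n,m}$. Cauchy--Schwarz in $k$ now yields the bound $CV$. The imaginary part is treated in the same way.

Split the indices into blocks of length $\lceil U\rceil$. On the $i$-th block from $n$ we have $R_{nm}^2\le C/(1+i^2)$, so $V\le CUN\kappa_*$. The sum of $\sqrt{\kappa_m}$ over a block is at most $C(1+U/\sqrt\rho)$. In (S2) this is trivial. In (S1), the phase advances in steps of order $1/U$ and passes $O(1)$ axes per block, while $\sqrt\kappa\le e^{-c\rho d^2}$. Since $\E_\phi\sqrt{\kappa_n}\le C/\sqrt\rho$,
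\[
\E_\phi V\le CN\rho^{-1/2}(1+U\rho^{-1/2})=CN^2\varepsilon/M .
\]

(b) We use \cite[Thm.~1(i)]{CDP}: if a centered Gaussian vector $\mathbf X$ has unit variances and covariance at most $U\mathbf I_N$, then $\E\prod_nf_n(X_n)\le\prod_n(\E f_n(X_n)^U)^{1/U}$ for nonnegative $f_n$. With Hoeffding's lemma, this gives
\[
\E_\tv\exp\Big(s\sum_na_nw_{n,R}\Big)\le e^{s^2UN/2}
\]
for real $|a_n|\le1$, and likewise for $w_{n,I}$. Each fixed $\xi$ therefore has an exponentially small deviation probability. The function $\xi\mapsto\ev_\xi^H\mathbf w$ is $CN^2$-Lipschitz, so a union bound over $O(M/\eta)$ frequencies suffices.
\end{proof}

Let $g(\vartheta)=\mu(\vartheta)e^{-j\vartheta}$. It has period $\pi/2$ and satisfies $g(-\vartheta)=g(\vartheta)^*$ and $|g|\le\sqrt2$. Its variation over a period is bounded uniformly in $\rho$. Define
\[
S(u)=\frac1N\sum_nz_ne^{-j\vartheta_n-jut_n/N},\qquad \Phi(u)=\frac1N\sum_ne^{-jut_n/N}.
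\]
Then $\hat u=N(\hat\omega-\omega)$ maximizes $|S|$ over the band, and $\hat\nu-\nu=\hat u/(\pi M)$. Write $S=\bar S+W$, where $\bar S=\E_\tv S$.

\begin{lemma}\label{lem:loc}
There is a constant $L\ge1$ such that the event $\mathcal E=\{|\hat u|\le L\}$ has probability at least $1-e^{-cM}$, uniformly in $\nu\in\I$, $\phi$ and $\rho$.
\end{lemma}
\begin{proof}
Let $\beta=\erf\sqrt\rho\ge\erf1$. For $0\le\vartheta\le\pi/4$, concavity of $\erf$ gives $\Re g\ge\beta$, and directly $|\Im g|\le\beta\cos\vartheta$. Hence $(\Re g)^2-|g-\beta|^2\ge\beta^2\sin^2\vartheta$. By symmetry, for all $\vartheta$,
\[
\Re g-|g-\beta|\ge c\sin^2d(\vartheta)\ge c'(1-\cos4\vartheta).
\]
Averaging over $n$ gives
\[
|\bar S(0)|-|\bar S(u)|\ge c'\big(1-|\Phi(4N\omega)|\big)-|\Phi(u)| .
\]
Let $|u|\ge L$, with $\omega+u/N$ in the band. Then $|u/N|_{2\pi}\ge\min(L/N,c)$, so $|\Phi(u)|\le C/L$ for large $N$.

If $|4\omega|_{2\pi}\ge1/N$, then $|\Phi(4N\omega)|\le1-c$. Otherwise, the sequence $g(\vartheta_n)$ has bounded total variation. Partial summation then gives $|\bar S(u)|\le C/L$, while $|\bar S(0)|\ge\beta$. In both cases $|\bar S(0)|-|\bar S(u)|\ge c$ for a large constant $L$. Lemma~\ref{lem:var}(b) completes the proof.
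\end{proof}

The complement of $\mathcal E$ contributes $O(e^{-cM})$ to the MSE of either estimator. This is negligible in every upper bound below. For a function on $[-2L,2L]$, put $\|T\|=\sup(|T|+|T'|)$. The one-dimensional Sobolev inequality and Lemma~\ref{lem:var}(a) give
\begin{equation}\label{eq:sob}
\|T\|^2\le C\sum_{i=0}^2\int_{-2L}^{2L}|T^{(i)}|^2du,\qquad \E_\tv\|W\|^2\le CV/N^2 .
\end{equation}

\section*{Appendix C\\Resonant Cells}
Fix $p/q$ in the interior of $\mathcal A=(2/U)\I$. Put $\omega_0=\pi p/(2q)$ and $\Delta=\pi/(2q)$. Introduce coordinates $(y,\zeta)$ by
\[
\omega=\omega_0+y/N,\qquad\vartheta_n=\omega_0n+\zeta+yt_n/N .
\]
Their prior density is $1/(2\pi^2|\I|M)$, with $\zeta$ taken modulo $2\pi$. Over any $q$ consecutive indices, $\omega_0n$ visits each multiple of $\Delta$ modulo $\pi/2$ once.

For $0<\delta<\Delta/2$ and $k=0,\dots,4q-1$, a \emph{cell with margin} $\delta$ is the set where both $\zeta\pm y/2$ lie in $(k\Delta+\delta,(k+1)\Delta-\delta)$. With zero margin, these are essentially the domains of periodic digitized lines \cite{DS84}. Throughout a cell, $d(\vartheta_n)>\delta$, and the noiseless data equal one fixed vector $\zv^0$. A cell has area $(\Delta-2\delta)^2$, and on it $y$ has mean zero and variance $(\Delta-2\delta)^2/6$. Cells of different fractions are disjoint when $q+q'<N$.

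Consider disjoint cells in the support of the prior, on which $\Pr(\zv=\zv^0)\ge1-\eta$. Any estimator takes a single value at $\zv^0$, and an error in $y$ is $\pi M$ times the error in $\nu$. Summing over the fractions used,
\begin{equation}\label{eq:cell}
\MMSE\ge\frac{1-\eta}{2\pi^4|\I|M^3}\sum_{p/q}4q\,\frac{(\Delta-2\delta)^4}6=\frac{1-\eta}{48|\I|M^3}\sum_{p/q}\frac1{q^3}\Big(1-\frac{4q\delta}\pi\Big)^4 .
\end{equation}

We will use one particular family. Choose $[a,b]$ with $a<b$ in the interior of $\I$ and not containing zero. By conjugation, assume $a>0$. Fix a prime $p$ with $p(1/a-1/b)\ge8$. The interval $[pU/(2b),pU/(2a)]$ contains at least $U$ integers $q$ not divisible by $p$, and all satisfy $q\asymp U$. Call the cells of these fractions, with margin $\Delta/4$, the \emph{standard cells}. For large $M$ they are disjoint and lie in the support of the prior.

In a standard cell, the distances $d(\vartheta_n)$ over one period are bounded below by the numbers $(i+1/4)\Delta$, $i\ge0$, each used at most twice. Hence, for $\rho\ge q^2$,
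\begin{equation}\label{eq:flips}
\sum_n\kappa_n\le C\frac Nq\,e^{-c\rho/q^2}.
\end{equation}

\section*{Appendix D\\Proof of Theorem \ref{th:law}}
\subsection*{1) Lower bound at high SNR}
If $\rho\ge C_*U^2\ln M$ with $C_*$ large, then \eqref{eq:flips} is at most $1/2$. Applying \eqref{eq:cell} to the standard cells gives $\MMSE\ge cM^{-3}U^{-2}$.

\subsection*{2) Lower bound at all SNRs}
For $\rho>N^2$, Step 1 implies $\MMSE\ge c\varepsilon M^{-3}$. Let $\rho\le N^2$, and let $P_\tv$ be the distribution of $\zv$. For a direction $\hv\in\mathbb C^N$ of the mean, define the seminorm $|\hv|_*=\sum_\zv|\partial_\hv P_\tv(\zv)|$. Cauchy--Schwarz gives $|\hv|_*\le\sqrt{J(\hv)}$, where $J$ adds the informations in the real and imaginary parts. Also $|\hv|_*\le C\sum_n|h_n|$, since shifting one real coordinate by $s$ changes its sign with probability at most $|s|$.

The derivative of the mean with respect to $\omega$ is $h_n=j\sqrt{2\rho}\,t_ne^{j\vartheta_n}$. Fix a Schwartz function $\chi$ with $\int\chi(u)e^{jux}du=x$ for $|x|\le1/2$. Then
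\[
\hv=j\sqrt{2\rho}\,e^{j\phi}N\int\chi(u)\,\ev_{\omega+u/N}\,du .
\]
Let $\eta=(1-\max_\I|\nu|)/2$. Write $\hv=\hv_1+\hv_2$, where $\hv_1$ is the part with $|u|\le\pi\eta M$. The entries of $\hv_2$ are $O(\sqrt\rho NM^{-2})$, so $|\hv_2|_*\le C\sqrt\rho N$. The frequencies in $\hv_1$ satisfy $|\xi|\le(1-\eta)\pi/U$, and we bound this part in two ways.

First, any vector $\hv_1=\frac U{2\pi}\int_{-\pi/U}^{\pi/U}f(\xi)\ev_\xi d\xi$ satisfies $\hv_1^H\R^{-1}\hv_1\le\frac U{2\pi}\int|f|^2$, by \eqref{eq:R} and Cauchy--Schwarz. Thus $J(\hv_1)\le C\rho N^2M$.

Second, each summand in \eqref{eq:tone} is at most $Ce^{-|x_n|}$. Moreover,
\[
\E_\phi\E_\tv e^{-|x_{n,R}|}\le C\,\E_\phi e^{-\sqrt{2\rho}|\cos\vartheta_n|}\le C/\sqrt\rho,
\]
and the same holds for the imaginary part. Theorem~\ref{th:fim} and the triangle inequality give $\E_\phi|\hv_1|_*\le C\sqrt\rho N(N/\sqrt\rho)^{1/2}$. Altogether,
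\[
\E_\phi|\hv|_*\le C\sqrt\rho\,N\min(M,N/\sqrt\rho)^{1/2}=:1/\tau .
\]

We finish with Le Cam's two-point argument. Integration in $\omega$ gives $\E_\phi\sum_\zv\min(P_{\omega,\phi},P_{\omega+\tau,\phi})\ge1/2$ when both frequencies are in the support of the prior. The phase-averaged squared errors at $\omega$ and $\omega+\tau$ therefore sum to at least $\tau^2/4$. Since $\tau\le C/N$ is small compared with $\pi|\I|/U$, averaging over $\omega$ yields
\[
\MMSE\ge cU^2\tau^2\ge c\,\varepsilon M^{-3}.
\]

\subsection*{3) Upper bound for the misspecified ML estimator}
Write $g(\vartheta)=\sum_kg_ke^{4jk\vartheta}$. Here $g_0\ge\erf1$, and $|g_k|\le C/|k|$ for $k\ne0$. Put $T=S-g_0\Phi$. On $[-L,L]$, the function $|S|^2-g_0^2\Phi^2$ is $C\|T\|$-Lipschitz, and $1-\Phi(u)^2\ge cu^2$. Hence $|S(\hat u)|\ge|S(0)|$ implies $|\hat u|\le C\|T\|$ on $\mathcal E$.

The random part $W$ of $T$ contributes $O(\varepsilon/M)$ to the mean of $\|T\|^2$, by \eqref{eq:sob} and Lemma~\ref{lem:var}. The remaining part and its first two derivatives have the form $N^{-1}\sum_na_n(g(\vartheta_n)-g_0)$, where $a_n=(-jt_n/N)^ie^{-jut_n/N}$ has bounded variation. Parseval's identity in $\phi$ and partial summation bound its phase-averaged squared modulus by
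\[
C\sum_{k\ne0}k^{-2}\min\big(1,(N|4k\omega|_{2\pi})^{-2}\big).
\]
In (S1), the terms with $|k|\le U/4$ have $|4k\omega|_{2\pi}\ge c|k|/U$ and contribute $O(M^{-2})$. For every other $k$, and for every $k\neq0$ in (S2), $4k\omega$ is uniform on an interval of length at least $c$. The minimum then has average $O(1/N)$, and these terms contribute $O(1/(UN))$. Since $U^2\le M$,
\[
\E[\hat u^2\mathbf 1_{\mathcal E}]\le\frac CM\Big(\varepsilon+\frac1{U^2}\Big)\le\frac{C'}M\Big(\frac1\rho+\frac1{U^2}\Big).
\]
Division by $\pi^2M^2$ gives the upper bound in (a). With Step 1, it also gives the second case of (b).

\subsection*{4) Lower bound for the misspecified ML estimator}
Let $C_1$ be a large constant. For $\rho\le C_1U^2$, Step 2 suffices. Otherwise, take $\tv$ in a standard cell with $|y|\ge\Delta/4$. These parameters fill a quarter of each cell, so their total prior probability is at least $c/M$.

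Let $Z(s)=N^{-1}\ev_{\omega_0+s/N}^H\zv$ and $F=|Z|^2$. Both $F'$ and $F''$ are bounded by an absolute constant. The maximizer of $F$ is either a stationary point or a band edge at distance at least $cM$ from $y$. Hence $|\hat u|\ge c|F'(y)|$.

The sequence $z_n^0e^{-j\omega_0t_n}$ has period $q$. Its mean $G$ satisfies $|G|\ge1$, because $\Re(z_n^0e^{-j\vartheta_n})\ge1$ at the center of the cell. For the data $\zv^0$, partial summation gives
\[
Z=G\Phi+O(q/N),\qquad Z'=G\Phi'+O(q/N)\qquad\text{on }[-1,1].
\]
Each flipped sample changes $Z$ and $Z'$ by $O(1/N)$. Also $|\Phi(y)\Phi'(y)|\ge c|y|$, since $|y|\le\pi/4$. By \eqref{eq:flips},
\[
\E_\tv|F'(y)|\ge\frac cq-\frac{Cq}N-\frac Cqe^{-c\rho/q^2}\ge\frac{c'}U
\]
for large $C_1$ and $M$. Thus $\E\hat u^2\ge c/(MU^2)$, which completes (a).

\subsection*{5) Upper bound for the corrected correlator}
Let $b(\vartheta,\vartheta')$ be the sum of the two Bregman divergences
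\[
\Gamma(s')-\Gamma(s)-\Gamma'(s)(s'-s)=\int_s^{s'}(s'-x)\Gamma''(x)\,dx\ \ge0
\]
for $(s,s')=(\cos\vartheta,\cos\vartheta')$ and $(\sin\vartheta,\sin\vartheta')$. Here $\Gamma''(x)=2\sqrt{\rho/\pi}\,e^{-\rho x^2}$.

On $\mathcal E$, the true parameter is feasible in \eqref{eq:corr}. The maximizer has phases $\vartheta_n+\psi+\tilde ut_n/N$ with $|\tilde u|\le2L$ and $|\psi|\le\pi$. Put $r=|\tilde u|+|\psi|$. Comparing the criterion at these two parameters gives
\begin{equation}\label{eq:basic}
\mathcal B:=\frac1N\sum_nb\big(\vartheta_n,\vartheta_n+\psi+\tilde ut_n/N\big)\le\Re\big(e^{-j\psi}W(\tilde u)-W(0)\big)\le r\|W\| .
\end{equation}
We now bound $\mathcal B$ from below.

\begin{lemma}\label{lem:breg}
For $0<\delta\le\pi$, we have $b(\vartheta,\vartheta\pm\delta)\ge c\,\delta\sqrt\rho\int_0^{\delta/8}\kappa(\vartheta\pm\tau)\,d\tau$.
\end{lemma}
\begin{proof}
By reflection, take the plus sign. The arc $[\vartheta,\vartheta+\delta/8]$ meets at most two of the sectors $k\pi/2+[-\pi/4,\pi/4]$. After rotation, it suffices to bound the part of the integral in the sector $k=0$. Then $-3\pi/8\le\vartheta\le\pi/4$.

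If $\vartheta+\delta\ge5\pi/8$, the cosine moves from above $1/3$ to below $-1/3$. Hence $b\ge\frac13\erf\frac13$, while the right-hand side is at most a constant times $c$.

Otherwise, let $\vartheta''$ lie in both the arc and the sector. The midpoint of $\vartheta''$ and $\vartheta+\delta$ lies in $[-\pi/4,7\pi/16]$, so $\sin(\vartheta+\delta)-\sin\vartheta''\ge c\delta$. Also $\sin\vartheta''\ge\sin\vartheta$ and $\cos\vartheta''\ge1/\sqrt2$. Substituting $x=\sin\vartheta''$ in the divergence of the sines proves the claim.
\end{proof}

\begin{lemma}\label{lem:int}
Every interval of $\ell\ge C$ indices contains a subinterval of at least $c_0\ell$ indices on which $\psi+\tilde ut_n/N$, reduced to $(-\pi,\pi]$, has constant sign and modulus at least $cr\ell/N$.
\end{lemma}
\begin{proof}
The linear function crosses $\pi\mathbb Z$ a bounded number of times. Cut the interval at these points and take the middle third of the longest piece. There the distance to $\pi\mathbb Z$ is at least $c|\tilde u|\ell/N$, which suffices if $|\tilde u|\ge|\psi|$. If $|\tilde u|<|\psi|$, the reduced modulus is at least $|\psi|/2\ge r/4$ everywhere.
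\end{proof}

Let $Q=\lfloor c_0N\rfloor$. By Dirichlet's theorem, assign to each $\omega$ a fraction with
\begin{equation}\label{eq:dir}
q\le Q,\qquad|2\omega/\pi-p/q|\le1/(qQ).
\end{equation}
For any $\tau$, any $q$ consecutive phases $\vartheta_n+\tau$ lie within $\Delta=\pi/(2q)$ of the $q$ points of a shifted grid of spacing $\Delta$, modulo $\pi/2$. At least $cq/\sqrt\rho$ of them are therefore within $2\Delta+\rho^{-1/2}$ of an axis. The sum of $\sqrt\rho\,\kappa(\vartheta_n+\tau)$ over these $q$ indices is thus at least $cq\,e^{-C\rho/q^2}$.

Apply Lemma~\ref{lem:int} with $\ell=N$. The subinterval contains at least $cN/q$ disjoint runs of $q$ indices, so Lemma~\ref{lem:breg} gives $\mathcal B\ge cr^2e^{-C\rho/q^2}$. By \eqref{eq:basic}, \eqref{eq:sob} and Lemma~\ref{lem:var},
\begin{equation}\label{eq:reg}
\E_\phi\E_\tv[\tilde u^2\mathbf 1_{\mathcal E}]\le Ce^{C_2\rho/q^2}\,\varepsilon/M .
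\end{equation}

We have $q\ge cU$. In (S2) this is trivial. In (S1), \eqref{eq:dir} forces $p\ge1$ and $p/q\le3/U$. Each $q$ occurs with at most $Cq/U$ numerators, and each fraction has prior probability at most $CU/(qN)$. Hence
\begin{equation}\label{eq:rare}
\Pr(q\le\sqrt\rho)\le C\sqrt\rho/N .
\end{equation}
Let $\rho\le c_*U^2\ln M$ with $c_*$ small. The exponential in \eqref{eq:reg} is then at most $\sqrt M$, and it is bounded when $q>\sqrt\rho$. By \eqref{eq:rare}, its average is bounded. Thus $\MSE(\tilde\nu)\le C\varepsilon M^{-3}$, which completes (b).

\subsection*{6) The ratio}
By (a) and (b), $\MSE(\hat\nu)/\MMSE\le C(1+\sqrt\rho/U)$ for all $\rho$. This order is attained for $\rho\le c_*U^2\ln M$, and the ratio is bounded for $\rho\ge C_*U^2\ln M$. This proves (c).\hfill$\square$

\section*{Appendix E\\Proof of Theorem \ref{th:thr}}
\subsection*{1) Lower bounds}
For fixed $U$ we have $\varepsilon\asymp\rho^{-1/2}$, so Theorem~\ref{th:law}(b) gives the lower bound in (a).

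For (b), assume $K(\gamma)>0$ and take $\delta$ slightly larger than $\delta_\gamma$. On every cell with margin $\delta$, we have $\Pr(\zv\ne\zv^0)\le Ne^{-\rho\sin^2\delta}\to0$. Only finitely many fractions in $\mathcal A$ have such cells, and all are interior to $\mathcal A$. Apply \eqref{eq:cell} and let $\delta\downarrow\delta_\gamma$. This gives $\liminf M^3\,\MMSE\ge K(\gamma)$.

\subsection*{2) Reduction to finitely many resonances}
In both parts $\rho\le C\ln N$. Choose a constant $Q_0$ such that $e^{C_2\rho/q^2}\le\sqrt N$ for $q>Q_0$. By \eqref{eq:reg} and \eqref{eq:rare}, the frequencies with $q>Q_0$ in \eqref{eq:dir} contribute $O(\varepsilon)$ to $M^3\,\MSE(\tilde\nu)$. For large $N$, the others lie in windows $|y|\le C$ around the fractions in $\mathcal A$ with $q\le Q_0$. Therefore
\begin{equation}\label{eq:win}
M^3\,\MSE(\tilde\nu)\le\frac1{2\pi^4|\I|}\sum_{p/q\in\mathcal A,\ q\le Q_0}\ \int_0^{2\pi}\!\!\int_{|y|\le C}\E_\tv[\tilde u^2\mathbf 1_{\mathcal E}]\,dy\,d\zeta+O(\varepsilon).
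\end{equation}
The integrands are at most $4L^2$. Let $D(y,\zeta)\le\pi/(4q)$ be the distance from the segment with endpoints $\zeta\pm y/2$ to $\Delta\mathbb Z$. In any bounded window, $\min_nd(\vartheta_n)=D+O(1/N)$, so $\kappa_*\asymp e^{-\rho\sin^2D}$.

Let $\kappa_{n_0}=\kappa_*$, and take an interval of $\lfloor N/\rho\rfloor$ indices containing $n_0$. For $n\equiv n_0\pmod q$ in this interval, $\vartheta_n=\vartheta_{n_0}+O(1/\rho)$ modulo $\pi/2$. Since $\ln\kappa$ is $\rho$-Lipschitz, these indices satisfy
\begin{equation}\label{eq:cmp}
\kappa(\vartheta_n+\tau)\ge c\kappa_*\qquad\text{for }|\tau|\le C/\rho .
\end{equation}
By Lemma~\ref{lem:int}, at least $cN/\rho$ of them have a reduced phase error of modulus at least $cr/\rho$. Lemma~\ref{lem:breg} then gives $\mathcal B\ge cr^2\kappa_*/\rho^3$. Using \eqref{eq:basic}, \eqref{eq:sob} and $V\le CN\kappa_*$,
\begin{equation}\label{eq:vis}
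\E_\tv[\tilde u^2\mathbf 1_{\mathcal E}]\le\frac{C\rho^6}{N\kappa_*}\le\frac{C'\rho^6}N\,e^{\rho\sin^2D}.
\end{equation}
In (a), $\rho\sin^2D\le(\gamma/\gamma_*)\ln N$ in every window. The integrals in \eqref{eq:win} are then $O(N^{-c})$, which proves (a).

\subsection*{3) The limiting constant}
Let $\rho/\ln N\to\gamma$. Where $D<\delta_\gamma$, the integrand in \eqref{eq:win} tends to zero by \eqref{eq:vis}. The set $D=\delta_\gamma$ has measure zero. The set $D>\delta_\gamma$ consists of the cells with margin $\delta_\gamma$, and there $\zv=\zv^0$ with probability tending to one. We claim that
\begin{equation}\label{eq:center}
\tilde\omega(\zv^0)=\omega_0+o(1/N).
\end{equation}

Lemma~\ref{lem:loc}, applied at the center of the cell, shows that $|\hat\omega(\zv^0)-\omega_0|\le L/N$ for large $N$. Thus the center is feasible in \eqref{eq:corr}, and the coordinates $(\tilde y,\tilde\zeta)$ of the maximizer satisfy $|\tilde y|\le2L$. From \eqref{eq:Gamma},
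\[
c\rho^{-3/2}e^{-\rho x^2}\le\Gamma(x)-|x|\le Ce^{-\rho x^2},\qquad|x|\le1 .
\]
At the center, all signs agree with $\zv^0$, so the criterion is at least $-CNe^{-\rho\sin^2(\Delta/2)}$. At any parameter it is at most $-c\rho^{-3/2}\sum_n\kappa(\vartheta_n')$. Applying \eqref{eq:cmp} at the maximizer, we obtain
\[
\rho^{-5/2}e^{-\rho\sin^2D(\tilde y,\tilde\zeta)}\le Ce^{-\rho\sin^2(\Delta/2)} .
\]
Since $\rho\to\infty$, this forces $D(\tilde y,\tilde\zeta)\to\Delta/2$. A segment at distance $D>0$ from $\Delta\mathbb Z$ has length at most $\Delta-2D$. Hence $\tilde y\to0$, which is \eqref{eq:center}.

The integrand in \eqref{eq:win} therefore tends to $y^2$ on each cell. The integral of $y^2$ over a cell is $(\Delta-2\delta_\gamma)^4/6$. Dominated convergence and the computation in \eqref{eq:cell} give $\limsup M^3\,\MSE(\tilde\nu)\le K(\gamma)$. With Step 1, this proves both limits. Finally, $K(\gamma)>0$ exactly when $\delta_\gamma<\pi/(4q_*)$, that is, when $\gamma>\gamma_*$.\hfill$\square$

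\end{document}
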